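# Lower Bounds for Converging to a Gradient Topology by Exchanging Bounded Views

Claude

*Autonomous unpublished manuscript*

*Abstract*— In a Gradient overlay, each node keeps the $k$ closest nodes of higher utility that it has heard of. With uniform peer sampling alone, $N$ nodes with distinct utilities need $\Theta(N\log N)$ samples each to converge. The usual remedy is to let neighbors exchange their views. We prove that for fixed $k$ this saves at most a constant factor, however many exchanges are made. In our model, views start empty and are fed by a Poisson number of uniform samples. Nodes may push and pull whole views according to any rule that ignores past views and the entries less preferred than the contacted one. For rules that only push, the failure is almost total: with fixed $k$ and $o(N)$ samples per node, the expected fraction of nodes that find their successor tends to zero. Larger views remove the obstacle. With polylogarithmic views, a push protocol that uses the utility ranks makes all but the lowest $O(N/\log N)$ nodes converge in $O(\log N/\log\log N)$ rounds, with high probability.

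## I. INTRODUCTION

Many overlay networks are built by a simple local rule. Each node ranks other nodes with a preference function, keeps the best few it knows, and gossips with them to discover better ones. T-Man [1] and Vicinity [2] follow this pattern, as does nearest neighbor descent in data analysis [3]. In the Gradient overlay [4], which supports live streaming [5], nodes prefer neighbors of higher but close utility. Simulations of such protocols show fast convergence. The usual explanation is that a neighbor's view is about as good as one's own, so each exchange should shrink the distance to the target by a constant factor.

Terelius, Shi, Dowling, Payberah, Gattami and Johansson [6] began the convergence analysis of the Gradient overlay, and Terelius and Johansson [7] extended it to churn. In the algorithm of [6], new neighbors come only from uniform peer sampling. Convergence is then a coupon collector problem, which needs $\Theta(N\log N)$ samples per node when utilities are distinct. That paper closes by asking for modifications that converge faster. View exchange is the natural candidate.

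Rigorous results on view exchange concern other settings. Haeupler et al. [8] study neighbor introductions with unbounded views. Baron and Darling [9] prove logarithmic convergence for a variant of nearest neighbor descent based on range queries. They also show that the basic method fails for generic rankings, where a neighbor's view says little about one's own preferences. They leave open an example, the powers of two, whose ranking is close to the Gradient preference. Overlays can be built in logarithmic time by protocols that do not choose their links greedily [10]. We know of no lower bound for view exchange from a random start, with continued sampling, in which neighbors' preferences agree as closely as they do in the Gradient overlay.

We show that the constant-factor explanation fails for the Gradient preference with bounded views. Let $k$ be the view size and $s$ a bound on the expected number of samples per node. In the model of Sections II and III, we prove three results.

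1. For every push and pull rule, each node misses its successor with probability at least $\exp(-2ks/N-O(k^2\log 2k))$ (Theorem 4.1). For fixed $k$, sampling alone is therefore optimal up to a constant factor.
2. For every rule that only pushes, if $k$ is fixed and $s=o(N)$, each node misses its successor with probability $1-o(1)$ (Theorem 4.2).
3. If nodes may use $N$ and their utility ranks, then polylogarithmic $k$ and $s$ suffice for all but the lowest $O(N/\log N)$ nodes (Theorem 5.1).

By the first and third results, the least view size that lets the upper half of the network converge with $o(N)$ samples per node is $(\log N)^{\Theta(1)}$.

The lower bounds allow any number of rounds and messages, so they cannot be proved by following the protocol in time. We reveal the nodes in order of utility instead. For the second result, we show that some samples are lost at every distance scale on their way to their target. That step uses a local modification argument, of the kind familiar from percolation theory [11].

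## II. PROBLEM SETUP

The network has $N$ nodes with distinct utilities, labeled $1,\dots,N$ in increasing order of utility. Intervals such as $(x,z]$ denote sets of nodes. Time runs in rounds $1,\dots,T$, where $T$ is arbitrary. After round $t$, node $v$ has a *view* $V_v(t)\subseteq(v,N]$ with at most $k$ elements. Initially $V_v(0)=\emptyset$.

A *point* is a pair $p=(v,t)$. We call $v$ its node and write $V(p)=V_v(t)$. A *sample* $(\omega,y)$ means that the peer sampling service returns the *target* $y$ at the point $\omega$.

**Assumption 1:** Each point has a fixed rate $\pi(v,t)\ge0$, with $\pi(v,0)=0$ and $\sum_t\pi(v,t)\le s/N$, where $s>0$. The number of samples $(\omega,y)$ is Poisson with mean $\pi(\omega)$, independently for all $\omega$ and $y$.

Thus each node draws a Poisson number of uniform peers in each round, and at most $s$ in total on average. This is the Poisson version of the sampling in [6]. Sampling in round 1 supplies a random initial graph. For a set $B$ of points, we call $\pi(B)=\sum_{\omega\in B}\pi(\omega)$ its *mass*.

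The letters $C,c$ and the $O(\cdot)$ notation in proofs denote absolute constants.

## III. TOPOLOGY DYNAMICS

**Algorithm 1.** In round $t$, all nodes perform the following steps.

*Step 1.* For each $w\in V_u(t-1)$, a *contact rule* decides whether $u$ pushes to $w$, pulls from $w$, does both, or does neither. In a push, $w$ receives $V_u(t-1)$. In a pull, $u$ receives $V_w(t-1)$.

*Step 2.* The *candidates* at $(v,t)$ are the nodes above $v$ that occur in $V_v(t-1)$, in a view received by $v$, or as targets of samples at $(v,t)$.

*Step 3.* $V_v(t)$ consists of the $k$ smallest candidates, or all of them if there are fewer.

**Assumption 2:** The decision for the link from $u$ to $w$ is a function of $t$, $u$, $w$, the set $V_u(t-1)\cap[1,w]$, and a random seed independent of the samples.

A node may, for example, contact its closest neighbor, its closest few, all neighbors, each neighbor with a given probability, or the occupant of a uniformly random one of its $k$ slots. Short rounds model asynchronous activations. Rules that inspect past views or less preferred entries are not covered.

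*Definition 3.1:* A node $v<N$ has *converged* if $v+1\in V_v(T)$. The network has converged to a gradient topology if all these nodes have converged.

For $k=1$, this is the target topology of [6] with one node per utility value.

## IV. CONVERGENCE ANALYSIS

All bounds in this section hold for each value of the seed, so we fix it.

### A. Push and Pull

*Theorem 4.1:* Under Assumptions 1 and 2, every node $z<N$ satisfies

$$\mathcal P\{z\text{ has not converged}\}\ge e^{-M},\qquad M=\frac{2ks}{N}+Ck^2\ln(2k).$$

We first describe how a node spreads through the network below it. Let $\mathcal F_x$ be generated by the samples with target at most $x$. Nodes above $x$ never displace nodes in $[1,x]$. Hence, by Assumption 2 and induction on time, $\mathcal F_x$ determines every set $V(p)\cap[1,x]$ and all contacts between nodes in $[1,x]$.

A point $p$ is *$x$-open* if its node is at most $x$ and $|V(p)\cap[1,x]|<k$. An $x$-open point keeps every candidate in $[1,x]$, and all earlier points of the same node are also $x$-open.

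An *$x$-path* is a sequence of $x$-open points at consecutive times, each step of which stays at the same node or follows a transmitted view. A single $x$-open point is also a path. Let $B_x(p)$ be the set of starting points of $x$-paths ending at $p$. Define $O_x(p)$ in the same way, using only paths that never visit a node above that of $p$.

Both sets are determined by $\mathcal F_x$. For $x\ge h$, the set $O_x(h,t)$ shrinks as $x$ grows. Put

$$m_x(h)=\pi\Big(\bigcup_t O_x(h,t)\Big).$$

*Lemma 4.1:* Let $p=(h,t)$.

(a) $y\in V(p)$ if and only if $y$ is sampled at a point of $B_{y-1}(p)$.

(b) If $u$ is the largest node on an $x$-path from $\omega$ to $p$, then $\omega\in\bigcup_{t'}O_x(u,t')$ and $u\in\{h\}\cup V(p)$.

*Proof:* We have $y\in V(p)$ exactly when $y$ is a candidate at $p$ and $p$ is $(y-1)$-open. Induction on time gives (a).

The first part of (b) is immediate. If $u\ne h$, the path leaves $u$ for the last time toward a lower node. This step is a pull, so $u$ is a candidate at the next point. All remaining points are $x$-open and have nodes below $u$, so $u$ is kept all the way to $p$. ∎

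The next lemma says that a node which can be reached from a large mass is soon full.

*Lemma 4.2:* Let $P(0)\subseteq\dots\subseteq P(T)$ be $\mathcal F_y$-measurable sets of points with nodes at most $y$. For $w\ge y$, let $a_w(\omega)$ be the first $t$ such that $\omega\in O_w(p)$ for some $p\in P(t)$, or $\infty$ if there is none. Let $n_w$ be the mass of those $\omega$ for which $a_w(\omega)<\infty$ and the views at $P(a_w(\omega))$ together contain fewer than $k$ nodes of $(y,w]$. Then, for $2k\le d\le N-y$ and $\mu>0$,

$$\mathcal P\{n_{y+d}\ge\mu\mid\mathcal F_y\}\le4^ke^{-\mu d/4},\qquad \mathbb E[n_{y+d}^2\mid\mathcal F_y]\le(12k/d)^2. \tag{1}$$

The same bounds hold for $m_{y+d}(y)$.

*Proof:* Let $\theta_w$ be the first $t$ with $\pi\{a_w\le t\}\ge\mu$, or $\infty$ if there is none. Both $a_w$ and $\theta_w$ are nondecreasing in $w$.

For $y\le w<y+d$, call trial $w$ a success if $\theta_w=\infty$ or if $w+1$ is sampled in $\{a_w\le\theta_w\}$. Given $\mathcal F_w$, this has probability at least $1-e^{-\mu}$. By Lemma 4.1(a), a success with finite $\theta_w$ puts $w+1$ in a view at $P(\theta_w)$.

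Suppose $n_{y+d}\ge\mu$. Then all the $\theta_w$ are finite, and some counted $\omega$ has $a_{y+d}(\omega)\ge\theta_{y+d}$. So the views at $P(\theta_{y+d})$ contain fewer than $k$ nodes of $(y,y+d]$, and there are fewer than $k$ successes.

Take $2k$ disjoint groups of $\lfloor d/2k\rfloor\ge d/4k$ trials. At least $k$ groups have no success, and a union bound gives the tail estimate. Thus $d\,n_{y+d}/4$ is stochastically dominated by $k\ln4$ plus a unit exponential variable, which gives the second moment.

Finally, the choice $P(t)=\{(y,t'):t'\le t\}$ gives $m_w(y)\le n_w$, since a node discards no member of $[1,w]$ while it is $w$-open. ∎

*Proof:* (Theorem 4.1) By Lemma 4.1(a),

$$\mathcal P\{z\text{ has not converged}\mid\mathcal F_z\}=e^{-m_z(z)}. \tag{2}$$

By Jensen's inequality, it suffices to prove $\mathbb E\,m_z(z)\le M$.

Let $x=z-2k$. For $u\le x$, let $A_u$ be the event that some set $\{h\}\cup V_h(t)$ contains both $u$ and a node of $(x,z]$. A $z$-path from a node in $[1,x]$ to $z$ first leaves $[1,x]$ by a push. Applying Lemma 4.1(b) to the part before that push gives

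$$m_z(z)\le \frac{2ks}{N}+\sum_{u\le x}m_z(u)\mathbf 1_{A_u}. \tag{3}$$

To bound $\mathcal P(A_u)$, draw an edge $b\to w$, for $b<w$, if $w$ is sampled in $\bigcup_tO_{w-1}(b,t)$. Given $\mathcal F_{w-1}$, this edge has probability at most $\min\{1,m_{w-1}(b)\}$.

By Lemma 4.1, each $w\in V_h(t)$ has an incoming edge from a lower element of $\{h\}\cup V_h(t)$. This set therefore carries a tree rooted at $h$. On $A_u$, take the last common ancestor $a\le u$ of $u$ and the node $y\in(x,z]$. There are chains of edges from $a$ to $u$ and from $a$ to $y$, each of length at most $k$, that share only $a$.

Fix $a$, and put $n=z-a$ and $K_n=4k\ln4+24\ln n$. By (1), except with probability $n^{-4}$,

$$\min\{1,m_{w-1}(b)\}\le\frac{2K_n}{w-b} \tag{4}$$

holds for all $a\le b<w\le z$. For $w-b\le2k$ it is trivial. Condition (4) is $\mathcal F_{w-1}$-measurable. Hence, for prescribed edges with distinct heads, the probability that all are present and satisfy (4) is at most the product of the right-hand sides.

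Sum this product over chains from $a$ to a given node $v$ with $1\le j\le k$ edges. One of the $j$ edges has length at least $(v-a)/j$, and summing over the length of any other edge gives at most $2K_n(1+\ln n)$. The total is at most $W_n/(v-a)$, where

$$W_n=k^3\big(2K_n(1+\ln n)\big)^k\le(2k)^{Ck}n^{1/8}.$$

Let $d=z-u\ge4k$, so that $y-a\ge n/2$. Separating the cases $a=u$ and $a<u$ gives

$$\mathcal P(A_u)\le\sum_{n\ge d}n^{-4}+\frac{4kW_d}{d}+\sum_{n>d}\frac{4kW_n^2}{n(n-d)}\le(2k)^{Ck}d^{-1/2}.$$

By (1) and the Cauchy–Schwarz inequality, the sum in (3) has expectation at most

$$\sum_{d\ge2k}\frac{12k}{d}\min\{1,(2k)^{Ck}d^{-1/4}\}=O(k^2\ln 2k).$$

This proves the theorem. ∎

*Corollary 4.1:* Under Assumptions 1 and 2, suppose $k^2\ln(2k)=o(\ln N)$ and $ks=o(N\ln N)$. Then, with probability tending to one, $N^{1-o(1)}$ nodes in $[N/2,N)$ have not converged. For fixed $k$, the least $s$ for which some rates and contact rule make the network converge with probability at least $1/2$ is $\Theta(N\ln N)$.

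*Proof:* Choose $M'=o(\ln N)$ with $M/M'\to0$. By Markov's inequality, with probability tending to one, at least $N/4$ nodes $z\in[N/2,N)$ have $m_z(z)\le M'$. By (2), each such node fails with conditional probability at least $e^{-M'}=N^{-o(1)}$, and its outcome is $\mathcal F_{z+1}$-measurable. Comparison with a binomial variable proves the first claim.

For the matching upper bound, let every node sample at total rate $2\ln N$. The probability that some node never samples its successor is at most $1/N$. ∎

If nodes draw a bounded expected number of samples per round, as in [6], the corollary is also a lower bound on the convergence time.

### B. Push Alone Helps Almost No Node

A pull returns only nodes above an existing neighbor, so it never directly improves a node's closest neighbor. Only samples and pushes do that. For rules with no pulls, we prove a much stronger bound.

*Theorem 4.2:* Under Assumptions 1 and 2, suppose the contact rule never pulls. For every node $y$ and every integer $D\ge1$ with $sD\le N/16$,

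$$\mathcal P\{y\text{ is ever in the view of a node in }[y-D,y)\}\le\frac{Ck^2}{\big(\ln\ln\frac N{sD}\big)^{1/3}}.$$

The case $D=1$ bounds the probability that $y-1$ converges. More generally, for fixed $k$, a node is unlikely ever to be known at distance $o(N/s)$. Sampling alone already reaches distances of order $N/s$.

Without pulls, paths never move to a lower node. Hence $B_x(p)=O_x(p)$, and these sets shrink as $x$ grows beyond the node of $p$. Fix $z$. Let $X(D)$ be the union of $B_z(p)$ over all points with node in $(z-D,z]$, and put $\Phi(D)=\mathbb E\,\pi(X(D))$. We show that $\Phi$ is bounded, and that it increases by a definite amount from one scale to the next unless it is small.

*Lemma 4.3:* Let $a+2k\le b<b'\le z$. The union of $B_z(p)$, over points $p$ with node at most $a$ whose views meet $(b,b']$, has expected mass at most $288k^2(b'-b)/(b-a)$. Moreover,

$$\Phi(D)\le301k^2\qquad\text{if }2k\le D\le N/s. \tag{5}$$

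*Proof:* Given $\mathcal F_b$, a node $h\le a$ ever has a neighbor in $(b,b']$ with probability at most $(b'-b)m_b(h)$. It contributes mass at most $m_b(h)$. Now sum over $h$ using (1).

For (5), the points with node in $(z-D,z]$ have total mass at most 1. A path from any other point of $X(D)$ enters this interval by a push. Senders in $(z-2D,z-D]$ contribute at most $12k$ by (1). Lower senders contribute at most $288k^2$ by the first claim. ∎

*Lemma 4.4:* Let $p$ have node at most $b$. Then $V(p)$, the pushes that send this view, and the sets $B_w(p)$ for $w\ge b$ are determined by $\mathcal F_b$ and the samples at points of $B_b(p)$.

*Proof:* If $p$ is not $b$-open, its view lies in $[1,b]$ and is determined by $\mathcal F_b$. Otherwise, its view is computed from the samples at $p$ and the views at certain preceding points $p'$. These points are determined by $\mathcal F_b$ and satisfy $B_b(p')\subseteq B_b(p)$. Induction on time gives the claim for views, and hence for pushes. Every $w$-path ending at $p$ stays in $B_b(p)$, which gives the last claim. ∎

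*Lemma 4.5:* There is an absolute constant $C_0$ with the following property. Let $R\ge C_0k^2$ be an integer, and let $D\ge R^{100}$ be a multiple of $R$ with $sD/N\le1/R$. If $\Phi(D)\ge C_0k^2/R$, then

$$\Phi(RD)\ge\Phi(D)+e^{-R^3}.$$

The idea is that paths from a typical point of $X(D)$ enter $(z-D,z]$ through few nodes. We add a few samples, unrelated to that point, which fill the views of those nodes before the paths arrive.

*Proof:* Put

$$\ell=D/R,\qquad x_0=z-RD,\qquad x=z-D,\qquad x_1=x+\ell,\qquad z_1=z-\ell.$$

We have $x\ge1$, since otherwise $\Phi(D)\le sD/N$. Let $\Pi$ denote the collection of all samples.

*Step 1: related points.* Two points are *related* if both lie in $B_{x_1}(p)$ for some $p$ with node at most $x$. Let $\Gamma(\omega)$ be the set of points related to $\omega$. The related pairs have $\pi\times\pi$ measure at most

$$Z=\sum_{h\le x}m_{x_1}(h)^2,\qquad\text{and}\qquad\mathbb EZ\le288k^2/\ell.$$

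Call $\omega$ *tame* if $\pi(\Gamma(\omega))\le R^6/D$ and there are at most $R^5$ samples in $\Gamma(\omega)\times(z_1,z]$. By Markov's inequality, the points that are not tame have expected mass at most

$$(D/R^6+\ell/R^5)\,\mathbb EZ=O(k^2R^{-5}).$$

Let $G$ be the union of $B_{x_1}(p)$ over points with node in $(x_0,x]$. By (1), $\mathbb E\,\pi(G)\le12kR^2$. The relation, $Z$ and $G$ are all determined by $\mathcal F_{x_1}$.

*Step 2: entries.* For $y\in(x,z]$, let $P_y(t)$ consist of the points $(h,t'-1)$ such that $x_0<h\le x$, $t'\le t$, and $h$ pushes to $y$ in round $t'$. Put

$$Q_y(t)=\bigcup_{p\in P_y(t)}B_z(p).$$

We say that $\omega$ is *offered* to $y$ if $\omega\in Q_y(T)$. In that case, let $t_y(\omega)$ be the first $t$ with $\omega\in Q_y(t)$.

Node $y$ is *saturated* at time $t$ if the views at $P_y(t)$ together contain at least $k$ nodes of $(y,z]$. Then $(y,t')$ is not $z$-open for any $t'\ge t$. Call $y$ an *entry* of $\omega$ if $\omega$ is offered to $y$ and $y$ is not saturated at $t_y(\omega)$.

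Let $e_y$ be the mass of the points that have $y$ as an entry. Lemma 4.2 gives

$$\mathbb E\,e_y^2\le\big(12k/(z-y)\big)^2\qquad(x<y\le z_1). \tag{6}$$

*Step 3: starters.* For $y\in(x_1,z_1]$, let $\Pi^y$ be $\Pi$ with all samples of target $y$ removed. Tameness does not depend on those samples. Let $Q_y^\alpha(t)$ be the set of tame points in $Q_y(t)$ when the algorithm is run on $\Pi^y+(\alpha,y)$. By Lemma 4.1(a), this set is contained in $\Gamma(\alpha)$, and it is empty unless $\alpha\in G$.

Put $\mu=1/(R^3D)$, and define the set of *starters*

$$S_y(t)=\{\alpha\text{ tame}:\ \pi(Q_y^\alpha(t))\ge\mu\}.$$

These sets increase with $t$ and depend only on $\Pi^y$.

Let $\Gamma_y$ be the union of $\Gamma(\alpha)$ over the samples $(\alpha,y)$ in $\Pi$. Call $y$ *bad* if any of the following holds:

- $Z>D^{-1/2}$, or $\pi(\Gamma_y)>D^{-1/2}$, or two samples of $y$ lie at related points;
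- $y$ is sampled at a point that is not tame;
- $y$ is sampled more than $R^7$ times in $G$;
- $y$ is sampled in some set $S_y(t)$ of mass less than $R^{-4}$.

The probabilities are at most $(2D^{1/2}+1)\mathbb EZ$, $O(k^2R^{-5})$, $12kR^{-5}$ and $R^{-4}$, respectively. The last bound uses that the sets $S_y(t)$ are nested and independent of the samples of $y$. Hence $y$ is bad with probability $O(R^{-4})$.

*Step 4: good points.* Remove from $X(D)$ the following points. Each class has expected mass $O(k^2/R)$.

(i) Points with node above $x$, and points that are not tame.

(ii) Points of $B_z(p)$, where either $p$ has node at most $x_0$ and $V(p)$ meets $(x,z]$, or $p$ has node at most $x$ and $V(p)$ meets $(z_1,z]$. Lemma 4.3 gives the bound.

(iii) Points offered to more than $R^2$ nodes. While a node is $z$-open, it has fewer than $k$ different neighbors in $[1,z]$ altogether. So $\sum_y\pi(Q_y(T))\le k\sum_{x_0<h\le x}m_z(h)$, which has mean at most $12k^2R$.

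(iv) Points with an entry in $(x,x_1]$, or with a bad entry. By (6) and Cauchy–Schwarz, these contribute at most $12k\ell/(D-\ell)+D(12k/\ell)\,O(R^{-2})$.

(v) Points in a set $Q_y^\alpha(t)$ of mass less than $\mu$, where $(\alpha,y)$ is a sample in $\Pi$. These sets are nested in $t$, so they contribute at most $D\mu\,\mathbb E\,\pi(G)$.

Call the remaining points *good*. If $C_0$ is large enough, then

$$\sum_\omega\pi(\omega)\,\mathcal P\{\omega\text{ is good}\}\ge1/R. \tag{7}$$

A good point has a $z$-path into $(x,z]$, and the first node of that interval on the path is an entry. So a good point has between 1 and $R^2$ entries. They all lie in $(x_1,z_1]$, and none is bad.

We claim that each entry $y$ of a good point $\omega$ satisfies

$$\pi\big(S_y(t_y(\omega))\big)\ge R^{-4}. \tag{8}$$

Put $t=t_y(\omega)$, and choose $p\in P_y(t)$ with $\omega\in B_z(p)$. As $y\in V(p)$, there is a sample $(\alpha,y)$ with $\alpha\in B_{x_1}(p)$. It is the only one, because $y$ is not bad. By Lemma 4.4, deleting the other samples of $y$ changes nothing at $p$, so $\omega\in Q_y^\alpha(t)$. By (v), $\alpha\in S_y(t)$. Since $y$ is not bad, (8) follows.

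*Step 5: adding samples.* Fix $\Pi$ and a good point $\omega$. For each entry $y$, with $t=t_y(\omega)$, choose $k$ triples $(\alpha,\beta,f)$, all independently, as follows:

- draw $\alpha$ from $\pi$ normalized on $S_y(t)$;
- draw $\beta$ from $\pi$ normalized on $Q_y^\alpha(t)$;
- draw $f$ uniformly from $(z_1,z]$.

Let $\Pi'$ be $\Pi$ with the samples $(\alpha,y)$ and $(\beta,f)$ added for each triple. There are at most $kR^2\le R^{5/2}$ triples.

With respect to $\pi$, the law of $\alpha$ has density at most $R^4$. Every possible $\beta$ is tame and related to $\alpha$, so the law of $\beta$ has density at most $R^4\mu^{-1}R^6/D=R^{13}$.

For each node $y$ to which $\omega$ is offered but which is not an entry, choose at most $k$ *witnesses* in $P_y(t_y(\omega))$ whose views show that $y$ is saturated. Let $F$ be the union of $\Gamma(\omega)$, the sets $\Gamma_y$ for all entries $y$, and the sets $B_{x_1}(p)$ for all witnesses $p$. Since $Z\le D^{-1/2}$,

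$$\pi(F)\le R^6/D+R^2D^{-1/2}+kR^2D^{-1/4}=O(R^{-22}).$$

Call the choice *successful* if the nodes $f$ are distinct, no $\alpha$ or $\beta$ lies in $F$, and points of different triples are unrelated. The failure probability is at most

$$R^5/\ell+2R^{5/2}R^{13}\pi(F)+4R^5R^{26}Z\le1/2.$$

We show that after a successful choice, the run on $\Pi'$ has

$$\omega\in X(RD)\setminus X(D). \tag{9}$$

The added samples do not alter $\mathcal F_{x_1}$. If $p$ has node at most $x$ and $\omega\in B_{x_1}(p)$, then $B_{x_1}(p)\subseteq\Gamma(\omega)$, so Lemma 4.4 applies to $p$. Hence $z$-paths from $\omega$ reach the same points with node at most $x$ as before, and those points have the same views and pushes. In particular, $\omega$ is offered to the same nodes at the same times, $\omega\in X(RD)$, and $\omega$ is still outside class (ii). The witnesses are unchanged too, so the nodes that were saturated at $t_y(\omega)$ remain so.

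Now take an entry $y$, with $t=t_y(\omega)$, and one of its triples. In the run on $\Pi^y+(\alpha,y)$, there is a point $p\in P_y(t)$ with $\beta\in B_z(p)$. It satisfies $B_{x_1}(p)\subseteq\Gamma(\alpha)$. Adding $(\beta,f)$ puts $f$ in $V(p)$, by Lemma 4.1(a). It does not affect the push to $y$, because $f>y$.

To obtain $\Pi'$, we must also add the original samples of $y$ and the other triples. All of these lie outside $\Gamma(\alpha)$, so by Lemma 4.4 they change nothing at $p$. Thus $y$ receives $k$ distinct nodes $f$ by round $t$, and is saturated.

Every node to which $\omega$ is offered is now saturated at the time of the first offer. So no $z$-path from $\omega$ enters $(x,z]$, which proves (9).

*Step 6: the cost of the modification.* We use the multivariate Mecke equation [12, Ch. 4]. For a Poisson process $\Pi$ with intensity $\lambda$ and a function $g\ge0$, it states that

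$$\int\mathbb E\,g(\xi,\Pi)\,\lambda^r(d\xi)=\mathbb E\sum_\xi g(\xi,\Pi-\xi),$$

where the sum is over ordered $r$-tuples of distinct elements of $\Pi$, counted with multiplicity. Here $\lambda$ is $\pi$ times counting measure on targets.

Each triple has density at most $R^4\mu^{-1}\ell^{-1}=R^8$. Fix $\omega$, and apply the equation for each possible set $Y$ of entries, with $g$ the indicator that $\omega$ is good with entry set $Y$ and that $\xi$ is a successful choice. This gives

$$\tfrac12\mathcal P\{\omega\text{ is good}\}\le R^{8kR^2}\,\mathbb E\,\nu(\Pi),$$

where $\nu(\Pi')$ counts the ways in which a given collection $\Pi'$ can arise from a successful choice.

This count is zero unless (9) holds for $\Pi'$. When it is nonzero, there are

- at most $2^{R^2}$ choices of $Y$, since $Y$ is contained in the set of nodes to which $\omega$ is offered in $\Pi'$;
- at most $R^7+k$ choices of each $(\alpha,y)$, since $\alpha\in G$ and $y$ was not bad;
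- at most $R^5+1$ choices of each $(\beta,f)$, since $\beta\in\Gamma(\alpha)$, $\alpha$ was tame, and the other triples avoid $\Gamma(\alpha)$.

Therefore

$$\mathcal P\{\omega\text{ is good}\}\le2^{R^2+1}(4R^{20})^{kR^2}\,\mathcal P\{\omega\in X(RD)\setminus X(D)\}.$$

Since $k\le\sqrt R$, the factor is at most $e^{R^3}/R$ when $C_0$ is large. Multiply by $\pi(\omega)$, sum over $\omega$, and use (7). ∎

*Proof:* (Theorem 4.2) Take $z=y-1$. By Lemma 4.1(a), the probability in the theorem is at most $\Phi(D)$. Let

$$R=\Big\lfloor\big(\tfrac12\ln\ln\tfrac N{sD}\big)^{1/3}\Big\rfloor.$$

We may assume $R\ge C_0k^2$, since otherwise the claimed bound exceeds 1 for large $C$. Put $n=\lceil302k^2e^{R^3}\rceil$ and $D_j=R^{100+j}D$. As $\ln(N/sD)\ge e^{2R^3}$, we have $sD_n/N\le1/R$.

The function $\Phi$ is nondecreasing. If $\Phi(D)\ge C_0k^2/R$, then Lemma 4.5 applies to each of $D_0,\dots,D_{n-1}$ and gives $\Phi(D_n)\ge302k^2$. This contradicts (5). Hence $\Phi(D)<C_0k^2/R$. ∎

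## V. FAST CONVERGENCE WITH POLYLOGARITHMIC VIEWS

We now show that the lower bounds come from the view size, and not merely from the one-sided preference or from Assumption 2. Some low nodes must be excepted, since node 1 can learn of node 2 only by sampling it.

*Theorem 5.1:* Let $N$ be sufficiently large, $L=\lceil\ln N\rceil$ and $k\ge L^{26}$. There are rates satisfying Assumption 1 with $s\le L^{28}$, and a rule satisfying Assumption 2 that only pushes, with the following property. With probability at least $1-1/N$, every node in $(3N/L,N)$ converges within $O(\ln N/\ln\ln N)$ rounds. The rates and the rule use $N$ and the node labels.

*Proof:* Let $r_t=L^{35+2(n-t)}$ for $1\le t\le n$, where $n$ is the largest integer with $r_1\le N/L$. Then $r_1>N/L^3$, $n=O(\ln N/\ln\ln N)$ and $n<L$. Put $H=L^{24}$ and $\mu_t=HL/r_t$.

The blocks of level 1 are the intervals $(jr_1,(j+1)r_1]$, $j\ge3$, that meet $[1,N]$. Split each block of level $t<n$ into $L^2$ children of length $r_{t+1}$. We add dummy nodes above $N$ as needed, which does not affect the network below them.

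For a block $A=(a,a+r_t]$ of level $t$, define

- its *servers*, the nodes of $(a-3r_t,a-2r_t]$ congruent to $t$ modulo $L$;
- its *test interval* $(a-2r_t,a-r_t]$;
- its *range* $A^+=(a-r_t,a+r_t+1]$.

A node serves at most one block. The servers, test interval and range of each child lie in $A^+$.

The protocol is as follows. In round 1, the servers of level 1 sample at rate $\mu_1\le L^{28}/N$. There is no other sampling. In round $t+1\le n$, each server $h$ of a level-$t$ block counts its neighbors in the test interval, say $Y_h$. It pushes, independently with probability $\beta_h=\min\{1,L^3/Y_h\}$, to each neighbor that serves a child block. In round $n+1$, each server of a level-$n$ block pushes to all its neighbors in that block. The test interval lies below all recipients, so Assumption 2 holds.

First suppose that views are unbounded. For a server $h$, let $B(h)$ be the set of sampling points linked to it by a chain of pushes, possibly empty, before it acts. Let $M_h=\pi(B(h))$. When $h$ acts, it knows a node $w>h$ exactly if $w$ is sampled in $B(h)$. The set $B(h)$ is determined by the seed and $\mathcal F_h$. Let $H_A(w)$ be the set of servers of $A$ that know $w$.

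Put $\varepsilon=L^{-2}$ and $\gamma_t=e^{10\varepsilon t}=1+o(1)$. We prove by induction that each level-$t$ block $A$ satisfies:

(I1) $H/\gamma_t\le|H_A(w)|\le\gamma_tH$ for all $w\in A^+$;

(I2) $\mu_t/(8L^6)\le M_h\le4\mu_t$ for all servers $h$ of $A$;

(I3) each sampling point lies in $B(h)$ for at most $\gamma_tL^6$ servers $h$ of $A$.

We use polynomially many Chernoff bounds, each with failure probability at most $e^{-cL^2}$. For $t=1$, (I2) and (I3) are immediate, and (I1) is a binomial estimate.

Given the seed and $\mathcal F_h$, server $h$ knows each higher node independently with probability $1-e^{-M_h}$. Under (I2), its numbers of neighbors in the test interval and among the servers of any one child are within a factor $1\pm\varepsilon$ of their means, which are at least $L^{16}/16$. So for $t<n$, its expected number of pushes to the servers of each child is $1\pm3\varepsilon$, and

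$$\beta_h=O(L^{-16}),\qquad \beta_hM_h=(1\pm3\varepsilon)\mu_{t+1}/H. \tag{10}$$

Similarly, at every level,

$$h\text{ knows at most }40L^{25}<k\text{ nodes of }(h,a+r_t+1]. \tag{11}$$

Next let $t<n$ and $u<w$ in $A^+$. Given the seed and $\mathcal F_{w-1}$, the quantity $|H_A(u)\cap H_A(w)|$ is at most the sum, over samples $(\omega,w)$, of $|\{h\in H_A(u):\omega\in B(h)\}|$. Under (I1) for $u$, (I2) and (I3), this Poisson sum has terms at most $2L^6$ and mean at most $8H\mu_t\le8L^{12}$. Hence

$$|H_A(u)\cap H_A(w)|\le L^{13}. \tag{12}$$

Now condition on all samples and on the earlier rounds, and reveal the push decisions of round $t+1$. Let $A'$ be a child of $A$.

For (I1), take $w\in A'^+$. The servers $u$ of $A'$ learn $w$ independently. By (10) and (12), the probability for $u$ is $(1\pm\varepsilon)\sum_{h\in H_A(u)\cap H_A(w)}\beta_h$. Summing over $u$ gives mean $(1\pm5\varepsilon)|H_A(w)|$, and a Chernoff bound gives (I1).

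For (I3), count the pushes to servers of $A'$ from servers $h$ with $\omega\in B(h)$. The mean is at most $(1+3\varepsilon)\gamma_tL^6$, and a Chernoff bound gives (I3).

For (I2), let $\Sigma_u$ be the sum of $M_h$ over the servers that push to $u$. Its mean is $(1+o(1))\mu_{t+1}$ by (10) and (I1), and its terms are at most $4\mu_{t+1}/L^2$. Thus $\mu_{t+1}/4\le\Sigma_u\le4\mu_{t+1}$. By (I3) for $A$, we have $\Sigma_u/(2L^6)\le M_u\le\Sigma_u$. This completes the induction.

Finally, let $v$ lie in a block $A$ of level $n$. The union of $B(h)$ over $h\in H_A(v)$ is determined by the seed and $\mathcal F_v$, and has mass at least

$$\frac H2\cdot\frac{\mu_n}{8L^6}\cdot\frac1{2L^6}=\frac{L^2}{32}.$$

So $v+1$ is sampled in it except with probability $e^{-L^2/32}$, and then $v$ receives $v+1$ in the last round.

It remains to restore the bound on the views. By (11) and induction on the level, views of size $k$ leave each server with the same neighbors in $(h,a+r_t+1]$ as unbounded views. Hence the same pushes occur and deliver the same successors. A union bound finishes the proof. ∎

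## VI. CONCLUSIONS

Under Assumptions 1 and 2, exchanging views of fixed size does not improve the order of the number of samples needed to build a gradient topology. If nodes only push, it does not even let a constant fraction of them converge with $o(N)$ samples each. The view size at which the upper half of the network can converge with $o(N)$ samples lies between $(\log N)^{1/2-o(1)}$ and $O(\log^{26}N)$. These results are asymptotic, and their constants do not rule out a large speedup in networks of practical size.

Three questions remain. We do not know whether Theorem 4.2 holds with pulls, since Lemma 4.4 fails for them. The exact exponent of the view size threshold is open. Finally, our proofs use that nodes store only higher utilities, so they do not cover the two-sided preferences used to build rings and tori.
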